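# Asymptotic sparsity and resolution of unregularized DAMAS and Covariance Matrix Fitting with large random arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limits of the DAMAS algorithm solve a non-negative least-squares fit of the covariance matrix. This fit has no regularization term and does not use the number of sources. We prove that the randomness of the data nevertheless prevents it from splitting point sources. We consider $K$ uncorrelated Gaussian sources in free field, a planar array of $M$ randomly placed microphones, $L$ snapshots and diagonal removal, with $M$ and then $L$ large enough and a fine enough grid. The sources lie in the interior of the scanned region. They may be arbitrarily close in groups of at most $k$, provided that each group is aligned, which is automatic for pairs and for line scans. With probability at least $1-e^{-M/100}$, every solution consists of at most $K$ spikes and a remainder of total power $O(L^{-1/2})$. As a consequence, the fit resolves sources of power bounded below at distances of order $L^{-1/(4k-2)}$. No estimator improves on this order, even if it knows $K$. For arbitrary perturbations of the same size, the error of the fit can be of order $L^{-1/(4k)}$.

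## 1. Introduction

The DAMAS algorithm of Brooks and Humphreys [1] is a standard tool for the deconvolution of beamforming maps. Chardon, Picheral and Ollivier [2] identified its fixed points with the solutions of a non-negative least-squares version of Covariance Matrix Fitting [3], which they call CMF-NNLS. When they solved this problem exactly on fine grids, they obtained very sparse maps, which separate sources that beamforming merges. They attribute this to the similarity between non-negative least squares and the LASSO [4, 5]. That theory needs conditioning assumptions on the dictionary, which degenerate as the grid is refined. It leaves open why a point source appears as one spike, and how close two sources can be.

The theory of super-resolution gives partial answers. Consider a group of $k$ sources at spacing $\Delta$, and a perturbation of the data of size $\varepsilon$. Here $\varepsilon=L^{-1/2}$, where $L$ is the number of snapshots.

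- Positivity alone gives stable recovery when $\varepsilon\ll\Delta^{2k}$ [6, 7].
- If the number of sources is known, the limit is $\varepsilon\ll\Delta^{2k-1}$ [8]. The same exponent governs finite mixtures [9, 10].
- Total variation regularization gives one spike per source [11], and reaches the exponent $2k-1$ on a line [12] and for pairs in higher dimension [13]. It requires a parameter tuned to the noise and a non-degeneracy condition on a dual certificate.

The statistical analogue of CMF-NNLS is the nonparametric maximum likelihood estimator of a mixture. It is known to have few atoms [14], and a recent analysis for finite mixtures gives a Wasserstein error of order $\varepsilon^{1/2}$ [15]. To my knowledge, neither one spike per source nor the exponent $2k-1$ has been established for an unregularized non-negative fit.

Both properties are false for arbitrary perturbations. This article proves that they hold with high probability for the fluctuations of a sample covariance matrix, when the array is large and random, the grid is fine, and close sources are aligned. For two sources, the guaranteed resolution improves from order $L^{-1/8}$ to the optimal order $L^{-1/6}$. For separated sources, the error of the map improves from $L^{-1/4}$ to $L^{-1/2}$. The results hold in the near field, for regions of dimension one, two or three, and with unknown microphone noise levels.

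Section 2 gives the model. The results are stated in section 3, and the mechanism behind them is described in section 4. Section 5 concludes. Proofs are in Appendix A.

## 2. Model and CMF-NNLS problem

### 2.1. Model

The microphone positions $a_1,a_2,\dots$ are drawn independently from a positive density on a bounded open subset $U$ of a plane. The array consists of the first $M$ of them. The scanned region $\Omega$ is a compact box of dimension $n\in\{1,2,3\}$, lying strictly on one side of this plane. We identify it with a box in $\mathbf R^n$. At a fixed wavenumber $\kappa>0$, the steering vector $\mathbf d(y)$ has entries

$$d_m(y)=G(a_m,y),\qquad G(a,y)=\frac{e^{\mathrm i\kappa|a-y|}}{|a-y|}.$$

A scene is a measure $\mu=\sum_l p_l\delta_{y_l}$, where $p_l>0$ is the power of the source at $y_l$. The snapshots $\mathbf x_1,\dots,\mathbf x_L$ are independent centered circular Gaussian vectors with covariance

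$$\mathbf R=\sum_l p_l\,\mathbf d(y_l)\mathbf d(y_l)^H+\operatorname{diag}(\sigma_1^2,\dots,\sigma_M^2).\tag{1}$$

The noise levels are unknown and satisfy $0<\sigma_-\le\sigma_m\le\sigma_+$. The sample covariance matrix is $\mathbf C=L^{-1}\sum_\ell\mathbf x_\ell\mathbf x_\ell^H$.

**Definition 1.** Let $1\le k\le K$ and $\rho,P>0$. The class $\mathcal S=\mathcal S(K,k,\rho,P)$ consists of the scenes with at most $K$ sources and total power at most $P$ such that:

1. every source is at distance at least $\rho$ from the boundary of $\Omega$ in $\mathbf R^n$;
2. every set of sources of diameter less than $\rho$ has at most $k$ elements and lies on a line.

There is no lower bound on distances or powers. Alignment is automatic if $k\le2$ or $n=1$. Any fixed finite scene in the interior of $\Omega$ belongs to such a class with $k=1$.

### 2.2. The CMF-NNLS problem

Let $H$ be the real space of $M\times M$ Hermitian matrices with zero diagonal, with the Frobenius inner product. Let $\varphi(y)$ and $\mathbf c$ be the matrices $\mathbf d(y)\mathbf d(y)^H$ and $\mathbf C$ with their diagonals set to zero. For a measure or distribution $\tau$ on $\Omega$, and for $r\in H$, we write

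$$\Phi\tau=\tau(\varphi)\in H,\qquad q_r(y)=\langle r,\varphi(y)\rangle .$$

For $h>0$, $\Omega_h$ denotes any Cartesian grid of $\Omega$ that contains its corners and has steps at most $h$. The gridless case is $\Omega_0=\Omega$. The CMF-NNLS problem with diagonal removal is

$$\operatorname*{argmin}_{\nu\ge0,\ \operatorname{supp}\nu\subset\Omega_h}\ \|\Phi\nu-\mathbf c\|^2.\tag{2}$$

If $\nu$ is a solution and $r$ is a positive multiple of $\Phi\nu-\mathbf c$, the Karush-Kuhn-Tucker conditions read

$$q_r\ge0\ \text{ on }\Omega_h,\qquad q_r=0\ \text{ on }\operatorname{supp}\nu.\tag{3}$$

Errors are measured in the bounded Lipschitz norm

$$\|\tau\|_{BL}=\sup\{\tau(f):\ |f|\le1,\ \operatorname{Lip}f\le1\}.$$

It accounts for both misplaced and missing power.

*Remark 1.* For $h>0$, the solutions of (2) are the fixed points of DAMAS with diagonal removal and the steering vectors above [2]. The cyclic algorithm converges to one of them, by the theorem of Luo and Tseng on coordinate descent [16]. The results below therefore describe the limit of DAMAS, as well as the output of any exact solver.

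## 3. Sparsity and resolution

### 3.1. Sparsity without regularization

**Theorem 1.** *Fix a class $\mathcal S(K,k,\rho,P)$. For almost every sequence of microphone positions there is $M_0$, and for each $M\ge M_0$ there are $B$ and $L_0$, with the following property.*

*Let $L\ge L_0$, $0\le h\le L^{-1/2}$ and $\mu\in\mathcal S$. With probability at least $1-e^{-M/100}$ over the snapshots, every solution $\nu$ of (2) satisfies*

$$\|\Phi(\nu-\mu)\|\le\frac B{\sqrt L},\qquad \nu\{y:\operatorname{dist}(y,Y)>Bh^{1/k}\}\le\frac B{\sqrt L}.\tag{4}$$

*Here $Y\subset\Omega$ is a set of at most $K$ points, depending on $\nu$, of which at most $k$ lie in any set of diameter at most $\rho/2$.*

*Proof.* See Appendix A.2. □

The content of the theorem is the second inequality. In the gridless case, all the power except $O(L^{-1/2})$ is carried by $K$ atoms. For separated sources on a grid, it lies within a bounded number of grid steps of $K$ points. The constants are uniform over $\mathcal S$, so they do not deteriorate when sources merge or fade.

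### 3.2. Resolution

Let $\nu'$ be obtained from $\nu$ by moving the power within distance $Bh^{1/k}$ of $Y$ to a nearest point of $Y$, and discarding the rest. We call the atoms of $\nu'$ the *spikes* of the map.

**Theorem 2.** *In the setting of Theorem 1, assume that $h\le L^{-k/2}$. On the same event the following statements hold, with $B'$ independent of $L$, $h$, $\mu$ and $\Delta$.*

*(a) Every solution satisfies*

$$\|\nu-\mu\|_{BL}\le B'L^{-1/(4k-2)}.\tag{5}$$

*(b) Fix $p_0>0$, on which $B'$ may depend. Suppose that $\mu$ has exactly $K$ sources, of powers at least $p_0$ and at mutual distances at least $\Delta$, where*

$$B'L^{-1/(4k-2)}\le\Delta\le\min(1,\rho/4).$$

*Then there is exactly one spike $p_l'\delta_{y_l'}$ within distance $\Delta/4$ of each source $y_l$, and*

$$|y_l'-y_l|\le\frac{B'}{\sqrt L\,\Delta^{2k-2}},\qquad|p_l'-p_l|\le\frac{B'}{\sqrt L\,\Delta^{2k-1}}.\tag{6}$$

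*Proof.* See Appendix A.3. □

The exponents in (6) are those obtained in [8], for Fourier measurements, when the number of sources is known.

### 3.3. Optimality and role of randomness

The next result uses the classical moment matching construction (see [8–10]).

**Proposition 1.** *Fix the array, and assume that some point of $\Omega$ is at distance more than $\rho$ from its boundary. There is $c>0$ such that:*

*(a) For all large $L$ and every estimator $\hat\mu$ based on the snapshots, there is a scene $\mu\in\mathcal S$ with exactly $k$ sources for which $\|\hat\mu-\mu\|_{BL}\ge cL^{-1/(4k-2)}$ with probability at least $1/4$.*

*(b) For all small $\varepsilon$, there are a scene $\mu\in\mathcal S$ with $k$ sources and data with $\|\mathbf c-\Phi\mu\|\le\varepsilon$, for which the gridless problem has a solution $\nu$ with $\|\nu-\mu\|_{BL}\ge c\,\varepsilon^{1/(2k)}$. This solution has power at least $c$ outside any $k$ points.*

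*Proof.* See Appendix A.4. □

By (a), the order in (5) is optimal. By (b), neither theorem follows from a bound on the size of the perturbation.

## 4. Why sources are not split

Consider one source at $0$ on a line, without a grid. As $L$ grows, the rescaled gradient $q_r$ in (3) tends to a random non-negative function $q$ with $q(0)=q'(0)=0$. If $q''(0)>0$, then $q_r$ is strictly convex near $0$. It has at most one zero there, and the source is not split.

One might expect $q''(0)=0$ with positive probability, since a random projection onto a cone usually activates some of its constraints. An active constraint removes one degree of freedom from the residual and gives one to the fit, here the spread of the source. But when $q''(0)=0$, non-negativity also forces $q'''(0)=0$. The residual loses two degrees of freedom and the fit gains only one. The corresponding data form a null set.

Dimension counts are a classical way to obtain generic non-degeneracy in convex optimization [17]. They do not apply directly to (2), because the data converge to the non-generic point $\Phi\mu$. We carry out the count in a limit problem that retains the geometry of each group of sources.

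The count requires the derivatives at the sources to be independent of the values at the other zeros of $q$. We prove this when $q$ has at most $M/10$ zeros, and we show that more zeros are exponentially unlikely. This is the origin of the term $e^{-M/100}$.

The following two properties of the array are used. We set $s=2Kn$ and $J=\lfloor M/10\rfloor$.

**Lemma 1.** *Almost surely, there are $M_1$ and $C_1$ with the following property. For all $M\ge M_1$, all scenes $\mu$ with at most $K$ sources, all finite measures $\nu\ge0$ on $\Omega$ and all $f\in C^s(\Omega)$,*

$$|(\nu-\mu)(f)|\le C_1\|f\|_{C^s}\,\|\Phi(\nu-\mu)\|.\tag{7}$$

**Lemma 2.** *Almost surely, the following holds for all large $M$. Let $\tau\ne0$ be a real linear combination of derivatives of order at most $2K+1$ at $K$ points of $\Omega$, and of evaluations at $J$ points of $\Omega$. Then $\Phi\tau\neq0$.*

*Proof.* See Appendix A.1. □

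With $\mu=0$ and $f=1$, Lemma 1 shows that the cone of fitted matrices $\Phi\nu$ is closed. Problem (2) therefore has solutions, including for $h=0$.

## 5. Conclusion

For large random planar arrays, fine grids and scenes whose close sources are aligned, the unregularized covariance fit is $K$-sparse with high probability, up to a remainder of power $O(L^{-1/2})$. Its resolution then has the same order as that of the best method that knows the number of sources. This gives an explanation for the sparse maps and the separation of close sources observed in [2].

The analysis is asymptotic, and it provides no numerical values for $M_0$, $L_0$ and $B$. It describes the limit of DAMAS, and not its iterates when the algorithm is stopped early. It does not cover three or more sources that merge without being aligned.

## Appendix A. Proofs

We call *definable* the sets and maps described by first-order formulas in polynomials and in analytic functions restricted to compact boxes. We use the following facts [18].

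- Definable families of nonempty sets have definable selections.
- A definable set is a finite union of connected definable $C^1$ submanifolds, called cells. They can be chosen so that finitely many given definable maps are $C^1$ on each of them.
- Definable maps do not increase dimension. The dimension of the domain is at most that of the image plus the largest dimension of a fiber.
- A definable set of less than full dimension has measure zero.

### Appendix A.1. Proof of Lemmas 1 and 2

**A uniqueness property.** Let $\tau\ne0$ be a real distribution on $\mathbf R^3$ supported in $\Omega$. We claim that the analytic function

$$F_\tau(a,a')=\tau\big(G(a,\cdot)\overline{G(a',\cdot)}\big),$$

with $a,a'$ in the plane of the array, is not identically zero. The argument is of the type used in [19].

Suppose first that $\tau'$ is a complex distribution supported in $\Omega$, whose field $u(x)=\tau'(G(x,\cdot))$ vanishes on the plane. Extend $u$ by odd reflection from the half-space that does not contain $\Omega$. The result is an entire radiating solution of the Helmholtz equation, and is therefore zero [20]. By analytic continuation, $u=0$ outside $\Omega$. Its far field $\tau'(e^{-\mathrm i\kappa\theta\cdot y})$ then vanishes for all unit vectors $\theta$.

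If $F_\tau\equiv0$, apply this to $\tau'=\overline{G(a',\cdot)}\,\tau$. Take complex conjugates, and apply it again to $\tau'=e^{\mathrm i\kappa\theta\cdot y}\tau$. We obtain $\tau(e^{\mathrm i\kappa(\theta-\theta')\cdot y})=0$ for all unit vectors $\theta,\theta'$. The Fourier transform of $\tau$ is entire and vanishes on a ball. Hence $\tau=0$, which proves the claim.

**Proof of Lemma 1.** Almost surely, the pairs $(a_m,a_{m'})$ with $m\ne m'$ are dense in $U\times U$. By the claim and the Hahn-Banach theorem, the functions $q_r$, over all $M$ and $r$, are dense in $C^s(\Omega)$.

Let $y_1,\dots,y_K$ contain the support of $\mu$. For each coordinate $i$, set $\omega_i(y)=\prod_l(y^{(i)}-y_l^{(i)})^2$. Let $I_i$ be Hermite interpolation in that coordinate at the $2K$ zeros of $\omega_i$, counted with multiplicity. Put $p=I_1\cdots I_nf$, so that

$$f-p=\sum_i(\mathrm{id}-I_i)I_1\cdots I_{i-1}f.$$

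By Newton's formula, the coefficients of $p$ are bounded by $C\|f\|_{C^s}$, and $|f-p|\le C\|f\|_{C^s}\sum_i\omega_i$. The constant does not depend on the nodes. Since $\omega_i$ vanishes on the support of $\mu$ and $\nu\ge0$,

$$|(\nu-\mu)(f-p)|\le C\|f\|_{C^s}\sum_i(\nu-\mu)(\omega_i).$$

Let $N$ be the norm of $\nu-\mu$ in the dual of $C^s(\Omega)$. We have shown that

$$N\le C'\max_\alpha|(\nu-\mu)(y^\alpha)|,$$

where the monomials have degree at most $2K$ in each variable. Approximate each of them within $1/(2C')$ in $C^s$ by a function $q_r$. These approximations involve finitely many microphones, say the first $M_1$. For $M\ge M_1$ we obtain $N\le N/2+C''\|\Phi(\nu-\mu)\|$, with $C''$ independent of $M$. This gives (7). □

**Proof of Lemma 2.** We count parameters, as in [21]. The nonzero distributions in the statement are parametrized by a definable set of dimension at most $4J+C(K)$. Form $m=\lfloor M/2\rfloor$ disjoint pairs of microphones, each microphone ranging over a closed square that contains $U$.

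If $\Phi\tau=0$, each pair lies in the zero set of $F_\tau$, which has dimension at most $3$. The positions for which this happens for some $\tau$ therefore form a set of dimension at most $4J+C(K)+3m$. For large $M$ this is less than $4m$, so the set is null. □

### Appendix A.2. Proof of Theorem 1

We use Gauss quadrature, which also plays a central role in [10]. For a finitely supported measure $\lambda\ge0$ on the line, let

$$\beta_j(\lambda)=\min\{\lambda(p^2):\ p\text{ real monic of degree }j\}.$$

There is a measure $\lambda^{(j)}\ge0$, with at most $j$ atoms in the convex hull of the support of $\lambda$, such that for smooth real $f$

$$\lambda(f)-\lambda^{(j)}(f)=\beta_j(\lambda)\frac{f^{(2j)}(t_*)}{(2j)!}\tag{A.1}$$

for some $t_*$ in that hull [22]. Here $\lambda^{(0)}=0$, and $\lambda^{(j)}=\lambda$ if $\lambda$ has at most $j$ atoms. It follows that $\beta_l(\lambda^{(j)})=\beta_l(\lambda)$ for $l<j$, and that

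$$f\ge0\text{ and }f^{(2j)}\ge\gamma\text{ on the hull}\quad\Longrightarrow\quad\lambda(f)\ge\frac{\gamma\,\beta_j(\lambda)}{(2j)!}.\tag{A.2}$$

Fix microphone positions for which Lemmas 1 and 2 hold. Take $M$ large enough for these lemmas and for Step 7, whose threshold does not depend on the sequences introduced below. In Steps 1 to 6, constants may depend on $M$, on these sequences and on the vector $g$, but not on the index $i$.

Suppose that no pair $(B,L_0)$ has the required property. Then there are $B_i\to\infty$, $L_i\to\infty$, $h_i\le\varepsilon_i:=L_i^{-1/2}$ and $\mu_i\in\mathcal S$ for which the conclusion, with $B=B_i$, fails with outer probability greater than $e^{-M/100}$. We pass to subsequences without changing notation.

**Step 1. Removing the details that are below the noise.**

We may assume that the number of sources is constant and that their positions and powers converge. Group the sources according to their limits $y_c$, which are interior points of $\Omega$. For large $i$, group $c$ is aligned and has $k_c\le k$ elements.

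Choose orthonormal coordinates $(t,z)\in\mathbf R\times\mathbf R^{n-1}$, with origin at a source of the group, whose $t$-axis contains the group. We may assume that they converge to coordinates with origin $y_c$. Let $\mu_{c,i}$ be the group, seen as a measure on its axis.

We may also assume that $\beta_j(\mu_{c,i})/\varepsilon_i$ converges in $[0,\infty]$ for each $j\le k_c$. Let $j_c$ be the first index with a finite limit. It exists because $\beta_{k_c}(\mu_{c,i})=0$. Set

$$\mu_i'=\sum_c\mu_{c,i}^{(j_c)}.$$

By (A.1), applied to the real coordinates of $\varphi$, the vectors $b_i=\Phi(\mu_i-\mu_i')/\varepsilon_i$ converge to some $b\in H$. Moreover,

$$\beta_j\big(\mu_{c,i}^{(j_c)}\big)/\varepsilon_i\to\infty\qquad\text{for }j<j_c.\tag{A.3}$$

The points $y_c$ with $j_c\ge1$ will be called *centers*. The other groups do not appear in $\mu_i'$.

**Step 2. The limit of the fit.**

For $g\in H$, let $\nu$ solve (2) on $\Omega_{h_i}$ with data $\Phi\mu_i+\varepsilon_ig$, and set $v_i(g)=\Phi(\nu-\mu_i)/\varepsilon_i$. The map $v_i$ is the projection onto a closed convex set. Multilinear interpolation of $\varphi$ on the grid has non-negative weights and error $O(h_i^2)$. Hence $\|v_i(0)\|\le Ch_i^2/\varepsilon_i\to0$.

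By the Arzelà-Ascoli theorem, we may assume that $v_i\to v$ locally uniformly. The limit inherits the properties

$$v(0)=0,\qquad\langle v(g)-v(g'),g-g'\rangle\ge\|v(g)-v(g')\|^2.\tag{A.4}$$

Put $r(g)=v(g)-g$.

Now fix $g$, a sequence $g_i\to g$, and solutions $\nu_i$ for the data $\Phi\mu_i+\varepsilon_ig_i$. Write $r_i=v_i(g_i)-g_i$, $r=r(g)$ and $q=q_r$. By (3) and multilinear interpolation, there is $C_2$ such that

$$f_i:=q_{r_i}+C_2h_i^2\ge0\ \text{ on }\Omega,\qquad f_i=C_2h_i^2\ \text{ on }\operatorname{supp}\nu_i.\tag{A.5}$$

The functions $f_i$ converge to $q$ with all derivatives. In particular $q\ge0$ on $\Omega$.

Let $\tau_i=(\nu_i-\mu_i')/\varepsilon_i$. Then $\Phi\tau_i\to v(g)+b$. By Lemma 1, $\tau_i$ is bounded in the dual of $C^s(\Omega)$. Let $\tau$ be a weak-* limit point, and work along a subsequence that converges to it in Step 4. We have

$$g+b=\Phi\tau-r.\tag{A.6}$$

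Since $\nu_i(q_{r_i})=0$, we also have

$$0\le\mu_i'(f_i)/\varepsilon_i=-\tau_i(q_{r_i})+o(1)\le C.\tag{A.7}$$

**Step 3. The shape of $q$ at a center.**

Consider a center $y_c$ in its limit coordinates, and write $j=j_c$. Give weight $1$ to $t$ and weight $j$ to each coordinate of $z$. Put $u=(t^j,z)\in\mathbf R^n$. For smooth $f$, the terms of weight $2j$ in its Taylor expansion form a quadratic form $u^TQ_c(f)u$, with $Q_c(f)$ symmetric.

Let $\mathcal I$ be the space of smooth functions on $\Omega$ that have, at each center, no Taylor term of weight less than $2j_c$. For $f\in\mathcal I$, expand first in $z$ to second order, and then in $t$. This gives

$$f=u^TF(y)u\ \text{ near }y_c,\qquad F(y_c)=Q_c(f),\tag{A.8}$$

with $F$ smooth and symmetric. If moreover $f\ge0$, then $Q_c(f)$ is positive semi-definite. To see this, evaluate $f$ at $(\delta t,\delta^jz)$ and let $\delta\to0$; every vector of $\mathbf R^n$ is of the form $\pm(t^j,z)$.

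We claim that $q\in\mathcal I$. Suppose that the non-negative function $q(t,0)$ has order $2l<2j$ at $t=0$. Then the derivative of order $2l$ of $f_i$ along the axis of $\mu_{c,i}$ is bounded below by a positive constant near $y_c$. By (A.2) and (A.3), $\mu_i'(f_i)/\varepsilon_i\to\infty$, which contradicts (A.7). Hence $q(t,0)=O(t^{2j})$.

A smooth non-negative function satisfies $|\nabla q|^2\le Cq$ near an interior point. Thus $\nabla_zq(t,0)=O(|t|^j)$, and the claim follows.

**Step 4. The shape of $\tau$.**

Fix a smooth function $f_0$ that equals $|u|^2$ near each center and is positive away from the centers. We first show that

$$\tau(f)\ge0\ \text{ for all non-negative }f\in\mathcal I,\qquad\tau(q)=0.\tag{A.9}$$

By adding an arbitrarily small multiple of $f_0$ to $f$, we may assume that $F$ in (A.8) is positive definite near each center. Let $\chi_c$ be cutoffs with values in $[0,1]$, equal to $1$ near $y_c$, with disjoint supports in these neighborhoods. In the coordinates of index $i$, put

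$$u_i=\Big(\prod_{l=1}^{j_c}(t-t_l),\ z\Big),$$

where the $t_l$ are the atoms of $\mu_{c,i}^{(j_c)}$. There are exactly $j_c$ of them, by (A.3). For large $i$, the function

$$f^{[i]}=\Big(1-\sum_c\chi_c\Big)f+\sum_c\chi_c\,u_i^TFu_i$$

is non-negative and vanishes on the support of $\mu_i'$. Hence $\tau_i(f^{[i]})\ge0$. Since $f^{[i]}\to f$ in $C^s$, we obtain $\tau(f)\ge0$. In particular $\tau(q)\ge0$, whereas (A.7) gives $\tau(q)\le0$. This proves (A.9).

Let $\mathcal N=\{r\in H:\ q_r\ge0\text{ on }\Omega,\ q_r\in\mathcal I\}$. For $r\in\mathcal N$, let $Z(r)$ be the set of zeros of $q_r$ in $\Omega$ other than the centers. Let $S(r)$ be the span of the following functionals:

1. the Taylor coefficients of weight less than $2j_c$ at each center;
2. $f\mapsto w^TQ_c(f)w$, for each center and each $w\in\ker Q_c(q_r)$;
3. the evaluations at the points of $Z(r)$.

We claim that $\tau\in S(r)$ when $Z(r)$ is finite. Let $f$ be smooth and annihilated by $S(r)$, and let $\eta>0$. The form $Q_c(f)$ vanishes on the kernel of $Q_c(q)$. For large $\Lambda$, the matrices $\pm Q_c(f)+\eta I+\Lambda Q_c(q)$ are therefore positive definite. Thus

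$$\pm f+\eta f_0+\Lambda q\ge0$$

near the centers. The same inequality holds near $Z(r)$, since $f=0$ and $f_0>0$ on $Z(r)$. On the rest of $\Omega$, $q$ is bounded away from zero. The inequality therefore holds everywhere after increasing $\Lambda$.

By (A.9), $|\tau(f)|\le\eta\,\tau(f_0)$ for all $\eta>0$, so $\tau(f)=0$. As $S(r)$ has finite dimension, the claim follows.

**Step 5. Singular matrices $Q_c(q)$ come from a null set.**

Let $\mathcal D$ be the set of $r\in\mathcal N$ such that $|Z(r)|\le J$ and some $Q_c(q_r)$ is singular. We prove that

$$E=\{\Phi\sigma-r:\ r\in\mathcal D,\ \sigma\in S(r)\}\ \text{ has measure zero in }H.\tag{A.10}$$

*The additional constraint.* Fix a center, and omit its index. If $j=1$, let $T(f,w)=D^3f(y_c)[w,w,w]$. If $j\ge2$, the terms of weight $2j+1$ of $f$ have the form $t\,u^TQ'(f)u$, with $Q'(f)$ symmetric, and we let $T(f,w)=w^TQ'(f)w$. In both cases, for $w\ne0$, $T(\cdot,w)$ is a nonzero combination of Taylor coefficients of weight $2j+1$. We claim that

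$$f\in\mathcal I,\quad f\ge0,\quad Q(f)w=0\quad\Longrightarrow\quad T(f,w)=0.\tag{A.11}$$

For $j=1$, restrict $f$ to the line of direction $w$. For $j\ge2$ and $w=(1,\zeta)$, we have

$$f(t,t^j\zeta)=t^{2j+1}T(f,w)+O(t^{2j+2}),$$

and $t$ can take both signs.

It remains to treat $j\ge2$ and $w=(0,\zeta)$. Evaluate (A.8) at $(t,\lambda\zeta)$, with $\lambda=|t|^{j-3/4}=o(|t|)$. At this point,

$$F=Q(f)+tQ'(f)+o(|t|),\qquad u=\lambda(w+o(1)).$$

Since $Q(f)w=0$, we also have $u^TQ(f)u=O(t^{2j})=o(\lambda^2|t|)$. Therefore

$$f(t,\lambda\zeta)=\lambda^2t\,\big(T(f,w)+o(1)\big),$$

and (A.11) follows again from the two signs of $t$.

*The dimension count.* The set $\mathcal D$ and the family of subspaces $\Phi S(r)$ are definable. Partition $\mathcal D$ into finitely many cells $X$ on which $\dim\Phi S(r)$ is constant and, for one fixed center, $Q(q_r)$ has a unit null vector $w(r)$ of class $C^1$.

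Let $r\in X$, and let $\dot r$ be tangent to $X$ at $r$. For each generator $\sigma$ of $S(r)$ listed in Step 4, the linear function $r'\mapsto\sigma(q_{r'})$ is non-negative on $\mathcal N$ and vanishes at $r$. Its derivative along $X$ is therefore zero. Thus $\dot r$ is orthogonal to $\Phi S(r)$.

Next, differentiate $Q(q_r)w(r)=0$. With $\dagger$ the pseudoinverse, this gives

$$\dot w\in-Q(q_r)^\dagger Q(q_{\dot r})w+\ker Q(q_r).$$

By (A.11), $T(q_r,\cdot)$ vanishes on $\ker Q(q_r)$, so its derivative at $w$ annihilates this kernel. Differentiating $T(q_r,w(r))=0$ then gives $\sigma_*(q_{\dot r})=0$, where

$$\sigma_*(f)=T(f,w)-\partial_wT(q_r,w)\big[Q(q_r)^\dagger Q(f)w\big].$$

So $\dot r$ is also orthogonal to $\Phi\sigma_*$.

The functional $\sigma_*$ has a nonzero part of weight $2j+1$ at the center, and the elements of $S(r)$ do not. Hence $\sigma_*\notin S(r)$. By Lemma 2, $\Phi$ is injective on $S(r)+\mathbf R\sigma_*$. It follows that

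$$\dim X+\dim\Phi S(r)\le\dim H-1.$$

The part of $E$ that comes from $X$ thus has dimension at most $\dim H-1$. This proves (A.10).

Define

$$\mathcal G=\{g\in H:\ q_{r(g)}\text{ has at most }J\text{ zeros in }\Omega,\ \ g+b\notin E\}.$$

By (A.6) and Steps 3 and 4, all the matrices $Q_c(q_{r(g)})$ are positive definite when $g\in\mathcal G$.

**Step 6. Positive definiteness prevents splitting.**

Let $g\in\mathcal G$, with $g_i\to g$ and $\nu_i$ as in Step 2. Near a center, $C^{-1}|u|^2\le q\le C|u|^2$, and $q$ is strongly convex in $z$. We can therefore choose a small closed cylinder $V_c$ around the $t$-axis, within distance $\rho/8$ of $y_c$, on which $q(t,\cdot)$ has a unique minimizer, which is interior. The minimum $\psi(t)$ is smooth and comparable to $t^{2j}$, so $\psi^{(2j)}(0)>0$. If $n=1$, we simply take $\psi=q$.

By the implicit function theorem, $f_i(t,\cdot)$ has a minimizer $z_i(t)$ and a minimum $\psi_i(t)\ge0$, which converge with all derivatives to those of $q$. After shortening the cylinder, $\psi_i^{(2j)}\ge\gamma>0$ along its whole length for large $i$. By (A.5), every point $(t,z)$ of $\operatorname{supp}\nu_i\cap V_c$ satisfies

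$$\psi_i(t)\le C_2h_i^2,\qquad|z-z_i(t)|\le Ch_i.$$

Suppose that $j+1$ such values of $t$ are pairwise more than $\delta\ge0$ apart, and let $\lambda$ be their counting measure. For any monic polynomial of degree $j$, one of these values is more than $\delta/2$ away from all its roots. Hence $\beta_j(\lambda)>(\delta/2)^{2j}$, and (A.2) gives

$$\frac{\gamma\,(\delta/2)^{2j}}{(2j)!}<(j+1)C_2h_i^2.$$

This is impossible for $\delta=Ch_i^{1/j}$ with $C$ large, including when $h_i=0$. The functions $z_i$ are uniformly Lipschitz. Therefore $\operatorname{supp}\nu_i\cap V_c$ is covered by at most $j_c$ balls of radius $Ch_i^{1/k}$, centered at points of $V_c$. Let $Y$ be the set of all these points.

Since $j_c\le k_c$, we have $|Y|\le K$. A subset of $Y$ of diameter at most $\rho/2$ comes from centers at mutual distances at most $3\rho/4$. For large $i$, the corresponding sources form a set of diameter less than $\rho$. The subset therefore has at most $k$ points.

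Finally, let $\chi\ge0$ be smooth, equal to $0$ near the centers and to $1$ outside the cylinders. Then

$$\nu_i\Big(\Omega\setminus\bigcup_cV_c\Big)\le\varepsilon_i\tau_i(\chi)\le C\varepsilon_i.$$

Also $\|\Phi(\nu_i-\mu_i)\|=\varepsilon_i\|v_i(g_i)\|\le C\varepsilon_i$. The conclusion of the theorem thus holds for $\nu_i$, with $B=B_i$, when $i$ is large.

Let $A_i$ be the set of vectors $g$ for which the conclusion fails, for some solution, at index $i$. The argument above applies along any subsequence. It shows that

$$A_\infty=\bigcap_m\overline{\bigcup_{i\ge m}A_i}$$

is disjoint from $\mathcal G$.

The actual perturbations $\sqrt{L_i}(\mathbf c-\Phi\mu_i)$ are normalized sums of independent terms with bounded fourth moments. They converge in law to a centered Gaussian vector $\Gamma$. With $\mathbf R$ the limit of the matrices (1),

$$\operatorname{Var}\langle r,\Gamma\rangle=\operatorname{tr}(r\mathbf Rr\mathbf R)\ge\sigma_-^4\|r\|^2,\qquad\mathbb E\|\Gamma\|^2\le(\operatorname{tr}\mathbf R)^2.\tag{A.12}$$

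In particular $\Gamma$ has a density. Apply the portmanteau theorem to the decreasing closed sets that define $A_\infty$, and use (A.10). We obtain

$$e^{-M/100}\le\mathbb P(\Gamma\in A_\infty)\le\mathbb P\big(q_{r(\Gamma)}\text{ has more than }J\text{ zeros}\big).\tag{A.13}$$

**Step 7. The limit gradient has few zeros.**

In this step, constants are independent of $M$ and of the sequences. We count zeros through the Jacobian of the fit, in the spirit of degrees of freedom formulas for constrained regression [23].

*The range of $v$ is close to a small subspace.* The derivatives of each order of the entries of $\varphi$ are bounded independently of $M$, because $\Omega$ is away from the plane of the array. Truncate the Chebyshev expansion of $\varphi$ at degree $\lceil M^{1/6}\rceil$ in each variable. The error in $C^s(\Omega;H)$ decays faster than any power of $M$. The retained coefficients span a subspace $W\subset H$ of dimension $O(\sqrt M)$.

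For large $M$, every unit vector $e\perp W$ therefore satisfies $C_1\|q_e\|_{C^s}\le M^{-4}$. Apply Lemma 1 to $q_e$ and $\mu_i$, and pass to the limit. With $\Pi$ denoting orthogonal projections,

$$\|\Pi_{W^\perp}v(g)\|\le M^{-4}\|v(g)\|\le M^{-4}\|g\|.\tag{A.14}$$

By (A.12), we can write $\Gamma=\Gamma_0+\sigma_-^2\xi$, where $\xi$ is standard Gaussian in $H$ and $\Gamma_0$ is an independent centered Gaussian vector. Set

$$V(\xi)=\sigma_-^{-2}\big(v(\Gamma_0+\sigma_-^2\xi)-v(\Gamma_0)\big),\qquad\Theta=\langle\xi,V(\xi)\rangle.$$

By (A.4), $\|V\|^2\le\Theta$. Split the inner product along $W$ and $W^\perp$, and use (A.14) together with $\|\Pi_W\xi\|\|V\|\le(\|\Pi_W\xi\|^2+\Theta)/2$. This gives

$$\Theta\le\|\Pi_W\xi\|^2+2\sigma_-^{-2}M^{-4}\|\xi\|\big(\|\Gamma\|+\|\Gamma_0\|\big).$$

The Gaussian vectors $\xi$, $\Gamma$ and $\Gamma_0$ have mean square norm $O(M^2)$. Their norms are at most $M^2$, except with probability $O(e^{-cM^2})$. Outside this event, the last term is bounded by a constant. Moreover $\mathbb E\exp(0.45\|\Pi_W\xi\|^2)=10^{(\dim W)/2}$. For large $M$, Markov's inequality yields

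$$\mathbb P(\Theta>J/3)\le e^{-0.15J+O(\sqrt M)}+O(e^{-cM^2})\le e^{-J/7}.\tag{A.15}$$

*Many zeros give a large Jacobian.* The Lipschitz map $v$ is differentiable almost everywhere. Let $g$ be a point of differentiability, and let $y$ be a zero of $q_{r(g)}$. The function $g'\mapsto q_{r(g')}(y)$ is non-negative and vanishes at $g$. Its gradient is zero, which reads

$$Dv(g)^T\varphi(y)=\varphi(y).$$

By Lemma 2, $J$ distinct zeros give $J$ independent eigenvectors for the eigenvalue $1$. By (A.4), all the eigenvalues have non-negative real part. Hence $|\det(I+Dv(g))|\ge2^J$ when there are at least $J$ zeros.

For fixed $\Gamma_0$, the map $\xi\mapsto\xi+V(\xi)$ is Lipschitz, and it is injective by (A.4). The change of variables formula for the Gaussian density gives

$$\mathbb E\Big[\,|\det(I+Dv(\Gamma))|\,e^{-\Theta-\|V\|^2/2}\Big]\le1.$$

On the event $\Theta\le J/3$, the exponential is at least $e^{-J/2}$. Together with (A.15), we obtain

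$$\mathbb P\big(q_{r(\Gamma)}\text{ has more than }J\text{ zeros}\big)\le2^{-J}e^{J/2}+e^{-J/7}<e^{-M/100}$$

for large $M$. This contradicts (A.13). □

### Appendix A.3. Proof of Theorem 2

Let $\varepsilon=L^{-1/2}$. By (4) and Lemma 1, the total power of $\nu$ is bounded. Since $h^{1/k}\le\varepsilon$, we have $\|\nu-\nu'\|_{BL}\le C\varepsilon$. Using Lemma 1 again,

$$|(\nu'-\mu)(f)|\le C\varepsilon\|f\|_{C^s}.\tag{A.16}$$

A set of diameter at most $\rho/2$ contains at most $k$ atoms of $\mu$ and $k$ atoms of $\nu'$. The rest of the proof is a moment comparison, similar to that of [10].

*(a)* Take a fixed finite smooth partition of unity, with supports of diameter at most $\rho/2$. Let $\chi$ be one of its elements, and let $|f|\le1$ and $\operatorname{Lip}f\le1$.

There is a unit vector $e$ such that $|e\cdot(y-y')|\ge c|y-y'|$ for all pairs among the at most $2k$ atoms in the support of $\chi$. The constant depends only on $k$ and $n$, because a bounded number of thin bands cannot cover the sphere. On these atoms we can write $f(y)=F(e\cdot y)$, where $F$ is bounded by $1$ and $c^{-1}$-Lipschitz on the line.

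Mollify $F$ at a scale $\delta\le1$. This changes it by $O(\delta)$, and the derivative of order $l\ge1$ of the result is $O(\delta^{1-l})$. Interpolate the result at the projected atoms. By Newton's formula, the interpolant $p$ has degree at most $2k-1$ and coefficients $O(\delta^{2-2k})$. Applying (A.16) to $\chi(y)p(e\cdot y)$ gives

$$|(\nu'-\mu)(\chi f)|\le C(\delta+\varepsilon\delta^{2-2k}).$$

Choose $\delta=\varepsilon^{1/(2k-1)}$ and sum over $\chi$. This proves (5) for $\nu'$, and hence for $\nu$.

*(b)* Test the bound just obtained against the function $(\Delta/4-|y-y_l|)_+$. If $B'$ is large enough, there is a spike within $\Delta/4$ of each source. As there are at most $K$ spikes, there is exactly one for each source.

Fix $l$. Let $\chi$ be a cutoff equal to $1$ within $\rho/8$ of $y_l$, and supported within $\rho/4$ of $y_l$. Set

$$f(y)=\chi(y)\prod_w\frac{(y_l-w)\cdot(y-w)}{|y_l-w|}.$$

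The product runs over the atoms of $\mu$ and $\nu'$ in the support of $\chi$, other than $y_l$ and $y_l'$. It has at most $2k-2$ factors, and $|y_l-w|\ge3\Delta/4$ for each of them. Each factor changes by a ratio between $2/3$ and $4/3$ from $y_l$ to $y_l'$. Therefore $\|f\|_{C^s}\le C$, and

$$\min\big(f(y_l),f(y_l')\big)\ge c\Delta^{2k-2},\qquad\Big|\frac{f(y_l)}{f(y_l')}-1\Big|\le C\frac{|y_l'-y_l|}\Delta.$$

Applying (A.16) to the coordinates of $(y-y_l')f(y)$ gives $p_lf(y_l)|y_l-y_l'|\le C\varepsilon$. This is the first bound in (6). Applying it to $f$ gives $|p_l'f(y_l')-p_lf(y_l)|\le C\varepsilon$. Dividing by $f(y_l')$ and using the first bound gives the second. □

### Appendix A.4. Proof of Proposition 1

Let $y_0$ be at distance more than $\rho$ from the boundary, and let $e$ be a unit vector. For an integer $m\ge1$ and small $\Delta$, put power $P2^{1-m}\binom ml$ at $y_0+l\Delta e$, for $0\le l\le m$. Let $\mu_{\rm even}$ and $\mu_{\rm odd}$ be the parts with even and odd $l$.

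Both parts have total power $P$, and $\|\mu_{\rm even}-\mu_{\rm odd}\|_{BL}\ge c\Delta$. Their difference is a finite difference of order $m$. The corresponding matrices (1) therefore differ by $O(\Delta^m)$.

*(a)* Take $m=2k-1$. Both scenes belong to $\mathcal S$ and have $k$ sources. Their covariance matrices are bounded below by $\sigma_-^2I$, so the Kullback-Leibler divergence between the laws of the snapshots is $O(L\Delta^{4k-2})$. Let $\Delta$ be a small multiple of $L^{-1/(4k-2)}$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every estimator then has error at least $c\Delta/2$, with probability at least $1/4$, on one of the two scenes.

*(b)* Take $m=2k$, $\mu=\mu_{\rm odd}$ and $\mathbf c=\Phi\mu_{\rm even}$, with $\Delta$ a small multiple of $\varepsilon^{1/(2k)}$. Then $\mu$ has $k$ sources, $\|\mathbf c-\Phi\mu\|\le\varepsilon$, and $\nu=\mu_{\rm even}$ is a solution with zero residual. It has $k+1$ atoms, each of power at least $P2^{1-2k}$. □
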